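# Discarding support scenarios at random costs a logarithm in dimension six and above

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $r$ scenarios are discarded from a fully-supported convex scenario program in $d$ variables, one whole support set at a time. The probability of constraint violation then obeys a tight bound, a binomial tail with $r+d$ terms. We determine how much of this guarantee survives when each stage removes only $q<d$ support scenarios, chosen uniformly at random. The case $q=1$ is removal one by one. For fixed $d\ge 6$ and $q<d$, all large multiples $r$ of $q$, and every sample size $m\ge 14r$, we construct a fully-supported program for which the bound is false, and stays false unless order $\ln r$ terms are added. Conversely, in every fixed dimension, $O(\ln r)$ additional terms suffice for all fully-supported programs, up to an additive $1/r$ in the confidence. The general sampling-and-discarding bound corresponds to order $\sqrt{r\ln r}$ additional terms.

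## 1. Introduction

The scenario approach replaces an uncertain convex constraint by $m$ sampled ones and bounds the probability that the resulting solution violates a new sample (Calafiore and Campi (2005)). For fully-supported programs in $d$ variables, the distribution of this probability is given exactly by a binomial tail with $d$ terms (Campi and Garatti (2008)).

Discarding $r$ scenarios improves the cost. Calafiore (2010) and Campi and Garatti (2011) treat any removal rule whose discarded scenarios end up violated. Their bound is a binomial tail with $r+d$ terms, multiplied by $\binom{r+d-1}{r}$. Romao et al. (2023a) eliminated this factor for a cascade that removes the whole support set at each stage, and left removal one by one as a further direction.

The work closest to ours is Romao et al. (2021); see also Romao et al. (2023b). There the last stage removes only part of the support set, selected by an ordering of the samples. The bound with $r+d$ terms is recovered under an assumption that forces the unremoved support scenarios to remain of support. Without that assumption, the partial batch is charged as a full one.

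We ask how far these results can be improved when partial batches are used at every stage. This includes the heuristic of repeatedly removing a random active constraint (Pagnoncelli et al. (2012)). Charging each batch of size $q$ as a full one adds $r(d-q)/q$ terms to the tail. Absorbing the factor $\binom{r+d-1}{r}$ takes order $\sqrt{r\ln r}$ terms in fixed dimension $d\ge2$. Recent certificates of Calafiore (2026a,b) are expressed through the size of a subsample that determines the decision; for our scheme, the support sets visited can contain order $r$ scenarios that are never removed. We know of no earlier bound for this scheme with fewer than order $\sqrt{r\ln r}$ additional terms, and of no lower bound that grows with $r$.

Our main result is an example. For every $d\ge6$ and $q<d$, with each batch drawn afresh at random, order $\ln r$ additional terms are necessary. Thus the tight bound cannot be extended to this scheme, even after rounding $r$ to a multiple of $d$ or adding any function of $d$. We also prove a matching upper bound for fully-supported programs, with a small additive term in the confidence.

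Section 2 defines the scheme. Section 3 presents the two bounds and the tools behind the example, and Section 4 lists what remains open. The longer proofs are in the appendices.

## 2. Problem statement

Let $(\Delta,\mathcal F,\mathbb P)$ be a probability space, let $\mathcal X\subset\mathbb R^d$ be closed and convex with $d\ge2$, and let $g(x,\delta)$ be convex in $x$. For a finite non-empty set $J$ of scenarios, define

$$z^\star(J)=\operatorname*{argmin}_{x\in\mathcal X}\ \{c^\top x:\ g(x,\delta)\le0\text{ for all }\delta\in J\}.\tag{1}$$

Write $V(x)=\mathbb P\{\delta:g(x,\delta)>0\}$, and let $S$ consist of $m$ independent samples from $\mathbb P$. Samples with different indices count as different scenarios. As is customary, all quantities are assumed measurable.

**Definition 1 (Support set)** *The set $\operatorname{supp}(J)$ consists of the scenarios whose removal from $J$ changes $z^\star(J)$.*

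**Assumption 1** *For every $J$, problem (1) has a unique solution and a feasible set with non-empty interior. The problem is fully-supported: for every $m\ge d$, $|\operatorname{supp}(S)|=d$ almost surely.*

Fix a batch size $1\le q\le d$ and a number of stages $k\ge1$. Put $r=kq$ and $p=q/d$, and let $m>r+d$. Starting from $S_0=S$, set

$$x_t=z^\star(S_t),\qquad B_t=\operatorname{supp}(S_t),\qquad S_{t+1}=S_t\setminus M_t,\tag{2}$$

where $M_t$ contains the $q$ smallest elements of $B_t$ in an ordering $\sigma_t$ of $S$. The final decision is $x_k$.

The orderings are uniformly random and independent of the sample. They are *redrawn* if they are independent across stages, and *fixed* if one ordering is used throughout. For $k=1$, both versions give the partial stage of Romao et al. (2021). The symbols $\Pr$ and $\mathbb E$ refer to all the randomness involved. Let

$$\Phi_m(\zeta,\epsilon)=\sum_{i=0}^{\zeta-1}\binom mi\epsilon^i(1-\epsilon)^{m-i},\qquad\text{so that}\qquad\int_0^1\Phi_m(\zeta,\epsilon)\,d\epsilon\le\frac{\zeta}{m+1}.\tag{3}$$

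**Theorem 2 (Romao et al. (2023a))** *Under Assumption 1, if $q=d$ then $\Pr\{V(x_k)>\epsilon\}\le\Phi_m(r+d,\epsilon)$ for all $\epsilon\in(0,1)$.*

We measure the loss for smaller batches as follows.

**Definition 3 (Overhead)** *The overhead $s^\star(d,q,r)$ is the least integer $s\ge0$ such that, with redrawn orderings,*

$$\Pr\{V(x_k)>\epsilon\}\le\Phi_m(r+d+s,\epsilon)+1/r$$

*for all programs satisfying Assumption 1, all $m>r+d$ and all $\epsilon\in(0,1)$.*

Theorem 2 gives $s^\star(d,d,r)=0$.

Both of our proofs use the following comparison with a Poisson sample size. For $1\le n\le m$ and $0\le u\le1$,

$$\binom mn(1-u)^{m-n}\le e\sqrt n\ \frac{m^n}{n!}e^{-mu}.\tag{4}$$

To see this, let $\psi(i)=e^{-i}i^i/i!$, the largest mass that a Poisson law can give to $i$. The left-hand side divided by $m^ne^{-mu}/n!$ equals $\Pr\{\mathrm{Poisson}(m(1-u))=m-n\}/\psi(m)$, which is at most $\psi(m-n)/\psi(m)$. Since $\psi(i-1)/\psi(i)=e(1-1/i)^{i-1}$ decreases in $i$, this is at most $1/\psi(n)\le e\sqrt n$.

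## 3. Main results

If $q=d$, every scenario that has been of support is either removed or supports the final solution. If $q<d$, a scenario can enter the support set, escape removal and drop out again. The program has then inspected a sample without paying for it.

Our example inspects polynomially many small regions in this way and finds one where unusually many samples survived. Its final solution violates everything that was explored except that region. What remains is unusually sparse, so $r$ removals clear more probability mass than they should. The upper bound rests on the fact that every inspection risks removing the inspected sample.

### 3.1. A lower bound in dimension at least six

We describe the example as a search procedure and then turn it into a convex program. Let $\mathcal T$ be a disjoint union of finitely many intervals $[0,l)$, called *tapes*. We write $|\cdot|$ for the length of a union of intervals and for the cardinality of a finite set. A *route* is an ordering of the tapes, each traversed from left to right.

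**Definition 4 (Search rule)** *A search rule assigns routes to $d$ heads. The route of head $i$ depends only on the tapes occupied by heads $1,\dots,i-1$ and on the signs of finitely many non-constant affine functions of their positions. Given a finite set $\Pi\subset\mathcal T$, head $i$ holds the first point of $\Pi$ on its route that no earlier head holds, and it sweeps its route up to that point. If there is no such point, it sweeps all of $\mathcal T$, and neither it nor any later head holds a point.*

Let $J_0,J_1,\dots$ be independent uniform $q$-subsets of $\{1,\dots,d\}$, independent of $\Pi$. At stage $t$ the heads in $J_t$ are *hit*. Their points are deleted, and all heads are then placed anew. Define:

- $W$, the set swept at stage $k$;
- $U$, the union of the sets swept at stages $0,\dots,k$;
- $D$, the set of points held at stages $0,\dots,k$.

Suppose $|\mathcal T|\le m+1$. A *draw* has density $1/(m+1)$ on $\mathcal T$ and otherwise equals an extra point $\partial$. Let $\Pi_m$ and $\Pi_{m+1}$ be the points in $\mathcal T$ among $m$ and $m+1$ independent draws, respectively.

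**Proposition 1** *For every search rule with $|\mathcal T|\le m+1$, there is a program in $d$ variables satisfying Assumption 1 such that, with redrawn orderings,*

$$\mathbb E\min\{(m+1)V(x_k),|\mathcal T|\}\ \ge\ \mathbb E\big[\,|W(\Pi_m)|\,\mathbf 1\{|\Pi_m|\ge r+d\}\big]-1.$$

Calafiore (2026b) represents general ordered rules on finite lists by linear programs of unrestricted dimension. Here we need exactly $d$ variables and full support.

**Proof** *(Construction)* Cut each tape into $2^\nu$ equal cells. Treat $\partial$ as one more cell, placed last on every route, and let $N$ be the number of cells. Along a route, give the cells the priorities $N,N-1,\dots,1$.

A vector $n\in\{1,\dots,N\}^{i-1}$ determines a route for head $i$. Successively place each head $j<i$ at the midpoint of the cell with priority $n_j$ on its route, and apply the rule. Where the rule does not apply, use any route. For each cell $e$, choose a smooth function $P_{i,e}:\mathbb R^{i-1}\to[1,N]$ that on each cube $n+[0,\frac14]^{i-1}$ equals the priority of $e$ on this route.

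A scenario is $\delta=(e,u)$, where $e$ is the cell of a draw and $u$ is independent and uniform on $[0,1]^d$. Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes only at $0$ and equals $1$ outside $(-\frac12,\frac12)$. Define recursively

$$f_i(y,\delta)=\Big(P_{i,e}(y_1,\dots,y_{i-1})+\frac{u_i}4\Big)\prod_{j<i}\chi\big(y_j-f_j(y,\delta)\big),$$

$$y_i(x)=x_i-\mu_i\sum_{j<i}x_j^2,\qquad h_i(x,\delta)=\mu_i\sum_{j<i}x_j^2+f_i(y(x),\delta).$$

The function $f_i(y(x),\delta)$ involves only $x_1,\dots,x_{i-1}$ and $\mu_1,\dots,\mu_{i-1}$. Its derivatives are bounded on compact sets, uniformly in $\delta$. We can therefore choose, successively, $\mu_i\ge0$ making all $h_i(\cdot,\delta)$ convex on $\prod_{j<i}[0,l_j]$, and then $l_i$ exceeding their supremum there by $1$. Set

$$\mathcal X=\prod_i[0,l_i],\qquad g(x,\delta)=\max_i\{h_i(x,\delta)-x_i\}.$$

Outside $\mathcal X$, extend $h_i$ by the supremum of its tangent planes. The point $(l_i-\frac12)_i$ is interior to every feasible set.

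*(The solution)* Given $J$, let $\bar h_i=\max_{\delta\in J}h_i(\cdot,\delta)$, and define $x^\circ\in\mathcal X$ recursively by $x_i^\circ=\bar h_i(x^\circ)$. A feasible $x$ has slacks $s_i=x_i-\bar h_i(x)\ge0$. The $\bar h_i$ are uniformly Lipschitz, so induction gives $|x_i-x_i^\circ-s_i|\le K\sum_{j<i}s_j$, with $K$ independent of $J$. Choose $c$ with $c_j>K\sum_{i>j}c_i$ for every $j$. Then

$$c^\top(x-x^\circ)\ge\sum_js_j\Big(c_j-K\sum_{i>j}c_i\Big),$$

so $x^\circ$ is the unique solution. At this point $y_i=\max_{\delta\in J}f_i(y,\delta)$ for every $i$.

*(Full support)* Let $J$ be a sample of size at least $d$. We claim that almost surely these maxima have unique and distinct maximisers $b_1,\dots,b_d$. Assume this below index $i$. Then $f_i$ vanishes at $b_1,\dots,b_{i-1}$. At any other scenario it is a positive, strictly increasing affine function of that scenario's $u_i$. The coefficients depend only on the cells and on the earlier coordinates of the vectors $u$, so ties have probability zero. This proves the claim.

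Deleting $b_i$ preserves $y_1,\dots,y_{i-1}$ and lowers $y_i$. Deleting any other scenario changes nothing. Hence $\operatorname{supp}(J)=\{b_1,\dots,b_d\}$, and we may realise redrawn orderings by $M_t=\{b_i:i\in J_t\}$.

*(Agreement with the rule)* Suppose $|\Pi_m|\ge r+d$. Almost surely, for all large $\nu$, its points lie in distinct cells, and rounding them to midpoints changes no sign used by the rule.

By induction, $b_i$ is then the point held by head $i$, and $y_i\in n_i+[0,\frac14]$, where $n_i$ is the priority of its cell. Indeed, a scenario other than $b_1,\dots,b_j$ has $f_j\le n_j-\frac34$, so its $j$-th factor $\chi$ equals $1$.

Now let $\delta$ lie in a swept cell containing no head, and let $i$ be the first head to sweep it. The same calculation gives $f_i(y,\delta)\ge n_i+1>y_i$, so $\delta$ is violated. Thus $\liminf_{\nu\to\infty}(m+1)V(x_k)\ge|W|$. By Fatou's lemma, a sufficiently large $\nu$ has the required property. ■

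The next identity is an instance of the sampling lemma of Gärtner and Welzl (2001).

**Proposition 2** *For every search rule with $|\mathcal T|\le m+1$, $\ \mathbb E|U(\Pi_m)|=\mathbb E|D(\Pi_{m+1})|$.*

**Proof** Use the same sets $J_t$ with and without the last draw. The two runs agree until the run without it first sweeps its location. At that stage, the run with it holds it. Hence the last draw belongs to $D(\Pi_{m+1})$ exactly when it lies in $U(\Pi_m)$. This has probability $\mathbb E|U(\Pi_m)|/(m+1)$, and the draws are exchangeable. ■

**Theorem 5** *Let $d\ge6$ and $1\le q<d$. There are $a>0$ and $r_0$, depending only on $d$ and $q$, with the following property. For every $r=kq\ge r_0$ and $m\ge14r$, some program satisfying Assumption 1 has, with redrawn orderings,*

$$\mathbb E\,V(x_k)\ge\frac{r+d+a\ln r}{m+1},$$

*and, for some $\epsilon\in(0,1)$,*

$$\Pr\{V(x_k)>\epsilon\}>\Phi_m\big(r+d+\lceil a\ln r\rceil,\epsilon\big)+\frac1r.\tag{5}$$

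**Proof** See Appendix A. ■

### 3.2. A matching upper bound

**Theorem 6** *Suppose Assumption 1 holds and $1\le q<d$, with either redrawn or fixed orderings. For every integer $s\ge0$ and $\epsilon\in(0,1)$,*

$$\Pr\{V(x_k)>\epsilon\}\le\Phi_m(r+2d+s,\epsilon)+e\sqrt{(k+1)d}\ \frac dq\Big(m\epsilon+\frac dq\Big)^{d-1}\Big(1-\frac qd\Big)^s.\tag{6}$$

**Proof** See Appendix B. ■

Theorem 6 does not require the removed scenarios to be violated by $x_k$.

**Corollary 7** *For fixed $1\le q<d$, as $r\to\infty$ through multiples of $q$,*

$$s^\star(d,q,r)\le\frac{(d+\frac12)\ln r}{\ln\big(d/(d-q)\big)}+O(1).$$

*If also $d\ge6$, then $s^\star(d,q,r)=\Theta(\ln r)$.*

**Proof** If $m\epsilon\le4r$, the last term of (6) is $O(r^{d-1/2})(1-p)^s$. This is at most $1/(2r)$ for an $s$ of the stated size. If $m\epsilon>4r$, use monotonicity and apply (6) at level $4r/m$. For large $r$ we have $r+2d+s\le2r$, so Chernoff's inequality bounds the binomial tail there by $e^{-r/2}\le1/(2r)$. Hence $s^\star\le s+d$. The lower bound is (5). ■

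## 4. Conclusion

For fully-supported programs in any fixed dimension $d\ge6$, random removal of support scenarios has overhead zero if $q=d$ and overhead $\Theta(\ln r)$ for every smaller batch. Leaving even one support scenario in place at each stage destroys the tight guarantee, although the loss is far smaller than the general bounds allow.

The example is a worst-case construction that depends on $r$ and $m$, and its constant $a$ is not explicit. We have not determined the best constant. Nor have we determined whether the logarithm is necessary for all $q<d$ when $2\le d\le5$, or with a fixed ordering. The upper bound covers these cases.

## Appendix A. Proof of Theorem 5

The proof has four steps. We first describe how heads move and build a detector for a single point. We then combine many detectors into a search rule, and finally return to a fixed sample size.

Until the last step, the tapes carry independent Poisson processes of rate one. Constants depend only on $d$ and $q$. An event is *overwhelming* if it fails with probability $O(r^{-b})$ for every $b$.

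### First step: motion along a tape

For a given tape, which may here also be a half-line, let $F_t$ be the position of its first remaining point at stage $t$. If no point remains, $F_t$ is the length of the tape. Let $H_t$ be the number of heads on the tape, summed over stages $0,\dots,t-1$.

**Proposition 3** *With overwhelming probability, uniformly over rules and tapes, for all $t\le r$ both $F_t$ and every head on the tape lie within $r^{0.6}$ of $pH_t$.*

**Proof** Let $n_t\le dr$ be the number of points deleted from the tape before stage $t$. The following three events are overwhelming.

1. For all $t\le r$, $|n_t-pH_t|\le r^{0.55}$. This is Azuma's inequality.
2. Every initial segment of length $x\le2dr$ originally contains $x\pm r^{0.55}$ points.
3. No point is held at more than $\ln^2r$ of these stages. At most $d(r+1)$ points are held, and a held point is deleted with conditional probability $p$ at each stage.

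The heads on a tape always hold its first remaining points. So a point beyond $F_t$ can only have been deleted while the point at $F_t$ was held. The original number of points before $F_t$, or before any head, therefore lies between $n_t-d\ln^2r$ and $n_t+d$. The claim follows. ■

For a fixed rule, the Borel–Cantelli lemma then gives $F_t=pH_t+o(t)$ almost surely.

### Second step: detecting a point without deleting it

We first choose $\kappa\in(1,d-2)$ and $\theta\in(0,1)$ such that, with $\alpha=1/(1-\theta)$ and $\beta=1/(1+\kappa\theta)$,

$$\theta\le\frac{1-1/\kappa}{2-\frac{q-1}{d-1}},\qquad G(\theta):=\Big(1-\frac qd\Big)\alpha^q\Big(1-\frac q{d-1}\Big(1-\frac\beta\alpha\Big)\Big)>1.\tag{7}$$

Start with $\kappa=4$ and $\theta=3/8$. The first inequality holds, and

$$G=\Big(1-\frac qd\Big)\Big(\frac85\Big)^q\Big(1-\frac{3q}{4(d-1)}\Big).$$

This expression is log-concave in $q$ and equals $1$ at $q=0$. So if it exceeds $1$ at some $q$, it does so at all smaller positive $q$. At $q=d-1$ it equals $(8/5)^{d-1}/(4d)$, which exceeds $1$ for $d\ge9$. It exceeds $1.1$ at $(d,q)=(6,3),(7,5),(8,6)$.

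The remaining pairs are $(6,4),(6,5),(7,6),(8,7)$. For these take $\theta=8/15$. The first inequality holds because $(q-1)/(d-1)\ge3/5$, and $G$ is approximately $2.24$, $1.12$, $2.06$ and $3.86$, respectively. Finally, if $d=6$, decrease $\kappa$ and $\theta$ slightly, preserving (7), so that $\kappa<d-2$.

An *experiment* with threshold $L>0$ uses half-lines $C,A,K,I$ and a bounded tape $Q$. Head 1 is on $C$ and head 2 is on $A$. Put

$$Z_t=F_t(A)-\kappa F_t(C),$$

and call stage $t$ *high* if $Z_t>L$ and *low* otherwise. The other heads are placed as follows. At a low stage, head 3 searches $Q$ and then $I$, so its tape tells the later heads which case applies.

| Stage | Head 3 | Heads $4,\dots,d$ |
|---|---|---|
| high | $K$ | $A$ |
| low, a point remains on $Q$ | $Q$ | $A$ |
| low, no point remains on $Q$ | $I$ | $I$ |

In the first two cases $A$ has $d-2$ heads and $Z_t$ drifts upwards. In the third it has one head and $Z_t$ drifts downwards.

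Let $\pi_0$ be the probability that some stage is high, given that $Q$ starts empty. Given that $Q$ starts with exactly one point, let $\pi_1$ be the probability that this point is held at some stage, is never deleted, and all but finitely many stages are high.

**Proposition 4** *The following statements hold.*

*a) There is $\rho>0$, independent of $L$, such that at any high stage, conditionally on the past, all later stages are high with probability at least $\rho$.*

*b) There is $L>0$ for which $\pi_1>\pi_0$.*

**Proof** Consider the *fast process*, in which heads $2,4,\dots,d$ always stay on $A$. Let $Z_t^+\ge Z_t$ be the position of head $d$ minus $\kappa F_t(C)$. We claim that there is $\rho>0$ such that, for $j\in\{1,3\}$ and any stage $T$, the event

$$\text{head }j\text{ is not hit at stages }T,\dots,T+d-3,\quad\text{and}\quad Z_t>Z_T^+\text{ for all }t\ge T+d-2\tag{8}$$

has conditional probability at least $\rho$ given the past.

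Since $q<d$, with a fixed positive probability each of these $d-2$ stages hits head 2 and misses head $j$. This deletes all points held on $A$ at stage $T$. Afterwards, $Z_t-Z_T^+$ depends only on $J_T,J_{T+1},\dots$ and on the gaps not yet explored at stage $T$, so its law does not depend on the past. It tends to infinity almost surely, by Proposition 3 and $\kappa<d-2$. It is also the sum of the first unexplored gap on $A$, which is exponential, and a process independent of that gap. Its infimum is therefore positive with positive probability. This proves the claim.

*Item a).* While its stages are high, the experiment moves on $C$ and $A$ like the fast process. Apply (8) with $j=1$, and note that $Z_t$ cannot decrease unless head 1 is hit.

*Item b).* Suppose $Q$ starts empty. Until the first high stage, $Z_t$ is a random walk whose increments have moment generating function at $\theta$ equal to

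$$1+p(\alpha-1)-p(1-\beta)-p\,\frac{q-1}{d-1}(\alpha-1)(1-\beta).$$

The first inequality in (7) says exactly that this is at most $1$. The maximal inequality for non-negative supermartingales gives $\pi_0\le\alpha\beta e^{-\theta L}$.

Now suppose $Q$ starts with one point. As long as it survives, the experiment moves on $C$ and $A$ like the fast process. Let $E_T$ be the event that head 3 is not hit before stage $T$. If $E_T$, $Z_T^+>L$ and (8) with $j=3$ all occur, then the point survives and all stages from $T+d-2$ on are high. The point is held at stage 0 unless that stage is high, which has probability at most $\pi_0$. Thus

$$\pi_1\ge\rho\Pr\{E_T,\ Z_T^+>L\}-\pi_0\qquad\text{for every }T.$$

If $\pi_1\le\pi_0$ for all $L>0$, then $\Pr\{E_T,Z_T^+>L\}\le2\alpha\beta\rho^{-1}e^{-\theta L}$ for all $T$ and $L>0$. Consequently $\mathbb E[e^{\theta'Z_T^+}\mathbf 1_{E_T}]$ is bounded in $T$ whenever $0<\theta'<\theta$.

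However, in one stage head $d$ advances by one new gap for each head hit on $A$, and head 1 advances by one new gap if it is hit. So this expectation is a positive constant times $G(\theta')^T$. By (7), $G(\theta')>1$ for $\theta'$ close to $\theta$, a contradiction. ■

Fix such an $L$. Give $Q$ a length $\eta\in(0,1)$ with $e^{-\eta}\pi_1>\pi_0+\eta$. Put $\Lambda=r^{0.9}$, and keep only the stages at which head 1 lies in $[0,\Lambda)$. Define two indicators:

- $\xi=1$ if the last such stage exists and is high, and no head on $A$ has reached $d\Lambda$;
- $\xi'=1$ if $\xi=1$ and some point of $Q$ has been held but not deleted.

Both depend only on the sets $J_t$ and on the points in $C\cap[0,\Lambda)$, $A\cap[0,d\Lambda)$ and $Q$.

We have $\pi:=\mathbb E\xi\le\pi_0+\eta$. On the event defining $\pi_1$, every head on $A$ moves at asymptotically $d-2$ times the speed of head 1, so $\mathbb E\xi'\ge\eta e^{-\eta}\pi_1-o(1)$. Hence there is a constant $\gamma>0$ such that, for large $r$,

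$$\mathbb E[\xi'-\eta\xi]\ge\gamma,\qquad\gamma\le\pi\le\pi_0+\eta<1.\tag{9}$$

**Proposition 5** *With overwhelming probability, no head on $A$ reaches $d\Lambda$ during the experiment, and the number of high stages is $\xi\Lambda/p+O(r^{0.61})$.*

**Proof** By Proposition 3, the experiment lasts $\Lambda/p+O(r^{0.6})$ stages, the heads on $A$ stay below $(d-2)\Lambda+O(r^{0.6})$, and head 3 spends $O(r^{0.6})$ stages on $Q$.

Split the experiment into maximal stretches of high or of low stages. Over a stretch of length $l$, the change in $Z_t$ is $p(d-2-\kappa)l+O(r^{0.6})$ if it is high, and $-p(\kappa-1)l+O(r^{0.6})$ if it is low. A stretch followed by one of the opposite kind therefore has length $O(r^{0.6})$. By Proposition 4a, with overwhelming probability there are at most $r^{0.01}$ stretches. So all but $O(r^{0.61})$ stages belong to the last one. ■

### Third step: the search rule

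Set

$$w=\Big\lfloor\frac{\ln r}{20\ln(1/\pi)}\Big\rfloor,\qquad n=\lfloor\pi^{-w}\rfloor\le r^{0.05},\qquad\lambda=r^{0.7}.$$

By (9), $w=\Theta(\ln r)$. The rule runs $n$ blocks of $w$ experiments. For $j\le n$ and $i\le w$, its tapes are:

| Tape | $C_{j,i}$ | $A_{j,i}$ | $Q_{j,i}$ | $K_j$ | $T_j$ | $C_\infty,\ R,\ I$ |
|---|---|---|---|---|---|---|
| Length | $\Lambda$ | $d\Lambda$ | $\eta$ | $2w\Lambda$ | $(n+j)\lambda$ | $2r$ each |

The last three tapes are *long* and the others are *short*. The short tapes have total length $O(r^{0.96})$, so $|\mathcal T|\le7r$ for large $r$.

We specify only the beginning of each route. Every route continues with $I$, if not already listed, and then with the remaining tapes. In any case not described below, the route starts with $I$. Head 1 acts as a clock and has the route

$$C_{1,1},\dots,C_{1,w},T_1,\ \ \dots,\ \ C_{n,1},\dots,C_{n,w},T_n,\ \ C_\infty.$$

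- **Experiment (head 1 on $C_{j,i}$).** Run the experiment with tapes $C_{j,i},A_{j,i},Q_{j,i},K_j,I$.
- **Test (head 1 on $T_j$).** Head 2 searches $K_j$. If it stops on $K_j$ beyond $(w-\frac12)\Lambda$, head 3 searches $R$.
- **Final phase (head 1 on $C_\infty$).** Head 2 searches $R$. Block $j$ is *skipped* if head 2 stops on $R$ and $|F_t(R)-F_t(C_\infty)-(n+j)\lambda|<\lambda/2$. Heads $3,\dots,d$ search all tapes of types $A$, $K$ and $Q$, except the $Q$-tapes of a skipped block.

An experiment starts once head 1 has been hit as many times as there are points on the earlier clock tapes. Define $(\xi_{j,i},\xi'_{j,i})$ as in the second step, using $C_{j,i}$, $A_{j,i}$, $Q_{j,i}$ and the sets $J_t$ from that stage on. Different experiments use different tapes of these three types, and their time intervals are delimited by successive stopping times. The pairs are therefore independent copies of $(\xi,\xi')$.

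Call block $j$ *successful* if $\xi_{j,i}=1$ for all $i$. If exactly one block $j$ is successful, put

$$X=\sum_{i=1}^w\xi'_{j,i},\qquad Y=w\eta.$$

Otherwise put $X=Y=0$. Both variables lie in $[0,w]$ and depend only on the short tapes and the sets $J_t$. Since $\frac12\le n\pi^w\le1$, (9) gives

$$\mathbb E[X-Y]=nw\,\pi^{w-1}(1-\pi^w)^{n-1}\,\mathbb E[\xi'-\eta\xi]\ge\frac{\gamma w}{2e}.\tag{10}$$

**Proposition 6** *With overwhelming probability, $|D|\ge r+d+X$ and $|U\setminus W|\le Y$.*

**Proof** Assume that each long tape has at least $r+d$ points, that Proposition 3 holds on every tape, and that Proposition 5 holds for every experiment. This event is overwhelming. Up to stage $k$, no head passes the end of a long tape.

By Proposition 3, the number of stages with a head on a short tape is $O(r^{0.96})$. So for large $r$ there is a stage $t_0<k$ with all heads on long tapes. In particular, the final phase has begun by stage $t_0$.

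During test $j$, Propositions 3 and 5 give

$$F_t(K_j)=\Lambda\sum_i\xi_{j,i}+O(wr^{0.61}+n\lambda)=\Lambda\sum_i\xi_{j,i}+o(\Lambda).$$

The upper estimate here also shows that $K_j$ is not exhausted before the final phase. Thus head 3 is on $R$ throughout the test if block $j$ is successful, and at no stage of the test otherwise. The test lasts $(n+j)\lambda/p+O(r^{0.6})$ stages.

In the final phase, $R$ and $C_\infty$ have one head each. At all its stages up to $k$, therefore,

$$F_t(R)-F_t(C_\infty)=\sum_{j\text{ successful}}(n+j)\lambda+O(nr^{0.6}),$$

and the error is $o(\lambda)$. The sum is zero if no block is successful, and at least $(2n+3)\lambda$ if several are. So a block is skipped exactly when it is the only successful one, and it is then skipped throughout.

At stage $t_0$, head 3 is on $I$. Hence every short tape is empty from then on, apart from the $Q$-tapes of a skipped block. At stage $k$, all these empty tapes are swept in full.

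The tapes $C_\infty$, $R$ and $I$ have $1$, $1$ and $d-2$ heads at stage $k$, and they never had more. Deletions can only move the $l$-th remaining point of a tape to the right. So everything ever swept on a long tape is swept at stage $k$. This proves $|U\setminus W|\le Y$.

Finally, $D$ contains the $r$ deleted points and the $d$ points held at stage $k$. The $Q$-tapes of a skipped block are never visited after their experiments, so they contribute at least $X$ further points. ■

### Fourth step: a fixed sample size

Let $m\ge14r$, so that $u=|\mathcal T|/(m+1)\le\frac12$. Given their cardinalities, $\Pi_m$, $\Pi_{m+1}$ and the Poisson process all consist of independent uniform points.

By (4), on configurations with at most $14r$ points, the law of $\Pi_{m+1}$ has density $O(\sqrt r)$ with respect to the Poisson law. The same holds for $\Pi_m$, because each $\mathrm{Bin}(m,u)$ probability is at most twice the corresponding $\mathrm{Bin}(m+1,u)$ probability. More than $14r$ points occur with probability $e^{-\Omega(r)}$. Hence Proposition 6 holds for both processes, uniformly in $m$.

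The total variation distance between $\mathrm{Bin}(N,v)$ and $\mathrm{Poisson}(Nv)$ is at most $v$ (Barbour and Hall (1984)). Also, the last draw falls on a short tape with probability $O(r^{-0.04})$. On the short tapes, both processes are therefore within $O(r^{-0.04})$ of the Poisson process in total variation. So the means of $X$ and $Y$ change by $o(1)$.

Proposition 2, Proposition 6 and (10) now give

$$\mathbb E|W(\Pi_m)|=\mathbb E|D(\Pi_{m+1})|-\mathbb E|(U\setminus W)(\Pi_m)|\ge r+d+\frac{\gamma w}{2e}-o(1).$$

The event $|\Pi_m|\ge r+d$ is overwhelming. For a suitable $a>0$ and large $r$, Proposition 1 thus provides a program with

$$\mathbb E\min\{(m+1)V(x_k),7r\}\ge r+d+2a\ln r.\tag{11}$$

This proves the assertion about the mean. If (5) failed for every $\epsilon$, integrating over $0<\epsilon<7r/(m+1)$ and using (3) would bound the left-hand side of (11) by $r+d+\lceil a\ln r\rceil+7$. For large $r$ this is a contradiction. ■

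## Appendix B. Proof of Theorem 6

We stop the cascade once it has encountered slightly more than $r$ support scenarios, and bound the mass explored so far by compression. We then show that the final violation rarely exceeds a level that this mass does not.

Put $\zeta=r+2d+s$. We may assume $m\ge\zeta$, since otherwise $\Phi_m(\zeta,\epsilon)=1$.

### First step: a stopped cascade

Attach independent uniform marks to the scenarios and generate the orderings by sorting them. Redrawn orderings use a new mark at each stage, and a fixed ordering uses a single mark. The cascade is then a function of the unordered set of marked scenarios. We keep the symbol $\mathbb P$ for the law of a marked scenario.

Almost surely, the following holds for all $C\subset S'\subset S$ with $|C|\ge d$. We have $\operatorname{supp}(S')\subset C$ if and only if $z^\star(C)$ is feasible for $S'$, and in that case the solutions and support sets agree.

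Indeed, deleting a non-support scenario preserves the solution. It also keeps each support scenario of support, because by uniqueness removing the latter strictly lowers the cost. There are $d$ support scenarios before and after, so the support set is unchanged and we can iterate. Conversely, if $z^\star(C)$ is feasible for $S'$, it solves every intermediate problem, so no element of $S'\setminus C$ is of support.

Let $\tau$ be the smaller of $k$ and the first $t$ with $|B_0\cup\dots\cup B_t|\ge r+d+s$. In this appendix, put

$$D=\bigcup_{t\le\tau}B_t,\qquad U=\bigcup_{t\le\tau}\{\delta:g(x_t,\delta)>0\}.$$

Then $|D|\le\zeta$. Say that a run is *defined* if at least $d$ scenarios remain at every stage up to $\tau$. Induction on the stage gives, for $C\subset S$,

$$\begin{gathered}\text{the run on }S\text{ is defined and }D(S)\subset C\\ \iff\ \text{the run on }C\text{ is defined and }(S\setminus C)\cap U(C)=\emptyset.\end{gathered}\tag{12}$$

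In that case the two runs coincide up to $\tau$. The same is true with $k$ in place of $\tau$.

We now use the padding device of Calafiore (2010, 2026a) and the moment argument of Campi and Garatti (2008). Give each scenario one more uniform mark. Complete $D$ to a set $D^+$ of size $\zeta$, using the scenarios outside $D$ with the smallest such marks. Enlarge $U$ to $U^+$ by adding all scenarios whose mark is below one of the marks used.

For $|C|=\zeta$, (12) shows that $D^+(S)=C$ exactly when $S\setminus C$ avoids $U^+(C)$. For a sample $C$ of size $\zeta$, it follows that

$$\binom m\zeta\,\mathbb E\big[(1-\mathbb P(U^+(C)))^{m-\zeta}\big]=1\qquad\text{for every }m\ge\zeta.$$

These moments identify the distribution function of $\mathbb P(U^+(C))$ as $u^\zeta$. Therefore

$$\Pr\{\mathbb P(U)>\epsilon\}\le\binom m\zeta\int_\epsilon^1(1-u)^{m-\zeta}\,\zeta u^{\zeta-1}\,du=\Phi_m(\zeta,\epsilon).\tag{13}$$

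The same argument, applied to a single support set, shows that for a sample $B$ of size $d$ the variable $v_B=V(z^\star(B))$ has distribution function $v^d$.

It remains to bound the probability of

$$\mathcal E=\{V(x_k)>\epsilon\ge\mathbb P(U)\}.$$

### Second step: reduction to one candidate solution

Decompose $\mathcal E$ according to the set $C=B_0\cup\dots\cup B_k$, which determines the whole run and has size $n\le(k+1)d$. Let $u$ be the mass of the scenarios violated by at least one of $x_0,\dots,x_k$. By (12) with $k$ in place of $\tau$, an admissible $C$ has weight $\binom mn(1-u)^{m-n}$ with respect to $\mathbb P^n$. If the sample size is instead Poisson with mean $m$, the weight is $m^ne^{-mu}/n!$. By (4),

$$\Pr(\mathcal E)\le e\sqrt{(k+1)d}\ \Pr\nolimits_{\rm Poi}(\mathcal E),\tag{14}$$

where on the right $\mathcal E$ includes the requirement $|S|\ge r+d$.

For each $d$-subset $B\subset S$, let $\mathcal V_B=\{\delta:g(z^\star(B),\delta)>0\}$, and define:

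- $j_B$, the number of elements of $S\setminus D$ in $\mathcal V_B$;
- $n_B$, the number of elements of $D\setminus(B\cup\mathcal V_B)$;
- $\ell_B$, the number of these $n_B$ elements that are not in $M_t$ at the stage $t$ when they first enter a support set.

On $\mathcal E$ we have $\tau<k$, so $|D|\ge r+d+s$. Take $B=B_k$. All $j_B$ violated scenarios outside $D$ have been removed, so at most $r-j_B$ elements of $D$ have been removed. Hence at least $s+j_B$ elements of $D\setminus B$ remain in $S_k$. They lie outside $\mathcal V_B$, so $\ell_B\ge s+j_B$. It follows that

$$\mathbf 1_{\mathcal E}\le(1-p)^s\sum_B(1-p)^{j_B-\ell_B}\,\mathbf 1\{v_B>\epsilon\ge\mathbb P(U)\}.\tag{15}$$

Here and below, a term is zero if the stopped run is not defined.

We use the multivariate Mecke equation (Last and Penrose (2017), Theorem 4.4). For a Poisson process $\Pi$ of finite intensity $\mu$ and a function $f\ge0$, it states that

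$$\mathbb E\sum_{B\subset\Pi,\ |B|=n}f(B,\Pi)=\frac1{n!}\int\mathbb Ef(B,\Pi\cup B)\,\mu^n(dB).\tag{16}$$

We may therefore fix $B$ and study the cascade on $\Pi\cup B$.

### Third step: a change of intensity

Let $\mu$ have a bounded density with respect to $\mathbb P$, and put $C=D(\Pi\cup B)\setminus B$. By (12) and (16), $C$ has the law

$$\frac1{n!}\,e^{-\mu(U)}\,\mu^n(dC),\qquad U=U(C\cup B),\tag{17}$$

on the $n$-tuples satisfying $C\subset D(C\cup B)$. Given $C$, the rest of $\Pi$ is Poisson with intensity $\mu$ restricted to the complement of $U$.

For $\mu=m\mathbb P$ this gives

$$\mathbb E_\mu[(1-p)^{j_B}\mid C]=e^{-pm\mathbb P(\mathcal V_B\setminus U)}.$$

If $\mathbb P(U)\le\epsilon$, then $\mathbb P(\mathcal V_B\setminus U)\ge v_B-\epsilon+\mathbb P(U\setminus\mathcal V_B)$.

Let $\mu'$ equal $m\mathbb P$ on $\mathcal V_B$ and $(1+p)m\mathbb P$ elsewhere. Replacing $\mu$ by $\mu'$ multiplies (17) by $(1+p)^{n_B}e^{-pm\mathbb P(U\setminus\mathcal V_B)}$. Averaging also over the marks of $B$, we obtain

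$$\mathbb E_\mu\big[(1-p)^{j_B-\ell_B}\mathbf 1\{\mathbb P(U)\le\epsilon\}\big]\le e^{-pm(v_B-\epsilon)}\ \mathbb E_{\mu'}\big[(1-p)^{-\ell_B}(1+p)^{-n_B}\big].\tag{18}$$

We show that the last expectation is at most $1$. Under $\mu'$ the marks are still independent and uniform. Condition on the unmarked scenarios and on $M_0,\dots,M_{t-1}$. Any set $F$ of scenarios entering a support set for the first time at stage $t$ then satisfies

$$\Pr\{F\cap M_t=\emptyset\}\le\binom{d-|F|}{q}\Big/\binom dq\le(1-p)^{|F|}.\tag{19}$$

For redrawn orderings the first inequality is an equality. For a fixed ordering, condition further on the marks of the removed scenarios. The other marks remain independent. They are uniform for new support scenarios, and uniform subject to a lower bound for old ones. Raising the old marks can only make it harder for $F$ to avoid the $q$ smallest, so (19) holds again.

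Let $N_t$ be the set of new support scenarios at stage $t$ that lie outside $B\cup\mathcal V_B$. Under the same conditioning, (19) gives

$$\mathbb E\,(1-p)^{-|N_t\setminus M_t|}=\sum_{F\subset N_t}\Big(\frac p{1-p}\Big)^{|F|}\Pr\{F\cap M_t=\emptyset\}\le(1+p)^{|N_t|}.$$

The running product of the factors $(1-p)^{-|N_t\setminus M_t|}(1+p)^{-|N_t|}$ is therefore a non-negative supermartingale starting from $1$. Its value after stage $\tau$ is $(1-p)^{-\ell_B}(1+p)^{-n_B}$, which proves the claim.

Combining (15), (16) and (18) with the distribution of $v_B$ yields

$$\begin{aligned}\Pr\nolimits_{\rm Poi}(\mathcal E)&\le(1-p)^s\,\frac{m^d}{(d-1)!}\int_\epsilon^1e^{-pm(v-\epsilon)}v^{d-1}\,dv\\&\le\frac{(1-p)^s}{(d-1)!}\int_0^\infty(m\epsilon+t)^{d-1}e^{-pt}\,dt\ \le\ \frac{(1-p)^s}{p}\Big(m\epsilon+\frac1p\Big)^{d-1}.\end{aligned}$$

The last inequality follows by expanding the power and integrating term by term. Together with (13) and (14), this proves (6). ■
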